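\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\newcommand{\T}{\mathsf T}
\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\hth}{\hat\theta}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title[Adaptive Systems with Slowly Varying Parameters]{Sharp Limits on the Robustness of Unmodified Model Reference Adaptive Control to Slow Parameter Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persistent excitation is often invoked to conclude that an adaptive controller tolerates slowly varying parameters with no modification of its update law. This conclusion is examined for single-input state-feedback model reference adaptive control with the gradient law, a bounded unknown parameter, and a persistently exciting reference model. Initial errors of size $\rho\ge1$ are shown to give bounded solutions if the parameter varies at a rate of at most $c\rho^{-1/2}$ for plants of order two, and $c\rho^{-1}$ for plants of higher order. First-order plants need no rate restriction. Both exponents are sharp in the worst case over references. For every controllable design of order at least two, we construct a bounded persistently exciting reference and a bounded parameter whose derivative tends to zero, for which the estimate diverges from zero initial error and arbitrarily small initial errors produce arbitrarily large tracking errors. For second-order plants in companion form, divergence from large initial errors also occurs under periodic references that satisfy an explicit inequality.
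\end{abstract}

\maketitle

\section{Introduction}

The role of persistent excitation in adaptive systems with constant parameters has been understood for decades. Morgan and Narendra \cite{mn77} and Anderson \cite{and77} showed that the error equations are exponentially stable when the regressor is persistently exciting, and Boyd and Sastry \cite{bs83} obtained parameter convergence from conditions on the reference input. Such results were soon applied to robustness. Anderson and Johnstone \cite{aj83} used exponential convergence to obtain boundedness of several discrete-time algorithms under parameter variation, and a local theory was developed in \cite{and86}. For additive disturbances Narendra and Annaswamy \cite{na86} proved a global result: all solutions are bounded when the excitation of the reference model is strong compared with the disturbance. Exciting the command and leaving the update law unchanged is accordingly one of the two classical routes to robustness \cite[Section 3.1.4]{af21}. The other is to modify the controller, by leakage, projection or added damping. Global results for time-varying plants, such as \cite{ti87,mg88,ca21,gau19,sm21}, take the second route.

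The first route has a weakness, which was identified by Jenkins, Annaswamy, Lavretsky and Gibson \cite{jalg} (see also \cite{plt01}). The regressor is the plant state, and its degree of excitation depends on the initial condition. An exciting reference therefore gives uniform asymptotic stability in the large but not exponential stability in the large, and \cite{jalg} concludes that robustness has to be argued from the weaker property. That property provides, for each ball of initial errors, some positive admissible rate of parameter variation. It does not say whether a single rate serves all balls. The region of slow convergence found in \cite{jalg} does not decide this either. A bounded parameter cannot keep moving away from its estimate, and the disturbance theorem of \cite{na86} is global in spite of that region.

This paper settles the question for the state-feedback system of \cite{jalg}, for every plant order $n$. With a bounded parameter $\theta(t)$ and a bounded, persistently exciting reference, the guarantees are as follows.
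\begin{center}
\begin{tabular}{|c|c|c|}
\hline
order & boundedness from errors of size $\rho\ge1$ & convergence from all initial errors\\ \hline
$n=1$ & no condition on $\dot\theta$ & $\dot\theta\to0$\\
$n=2$ & $\norm{\dot\theta}\le c\rho^{-1/2}$ & $\dot\theta=o(t^{-1/4})$\\
$n\ge3$ & $\norm{\dot\theta}\le c\rho^{-1}$ & $\dot\theta=o(t^{-1/2})$\\ \hline
\end{tabular}
\end{center}
The main result is that the last two rows cannot be improved for any controllable design. For a suitable exciting reference, replacing $o$ by $O$ allows the estimate to grow like $\sqrt t$ from zero initial error, and the tracking error is then not uniformly bounded. For that reference no positive rate of variation is safe for all initial conditions.

The reference in this construction is frequency modulated. For $n=2$ we also obtain divergence, from large initial errors, with ordinary periodic commands. One instance is the reference model $\ddot y_m+\dot y_m+y_m=2+\sin t$ with unit gains and a slowly varying stiffness.

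Drift along the unexcited directions of a regressor is a familiar phenomenon \cite{set86}. What is new here is that the closed loop can keep such a direction forever although the reference model is fully exciting. If this direction oscillates slowly, a bounded parameter moving in step with it supplies more energy than the adaptive law dissipates.

Section 2 gives the definitions. Section 3 proves the guarantees in the table, Section 4 proves that they are sharp, Section 5 treats periodic references, and Section 6 concludes.

\section{Robustness Definitions}

Let $A\in\RR^{n\times n}$ be Hurwitz and $B\in\RR^n$. Let $P$ solve $A^\T P+PA=-Q$ with $Q=Q^\T\succ0$, and put $C=PB$. The plant, the reference model and the controller are
\begin{equation}\label{sys}
\begin{aligned}
\dot x&=Ax-B\theta^\T(t)x+Bu, &\qquad \dot x_m&=Ax_m+Br,\\
u&=\hth^\T x+r, & \dot{\hth}&=-\gamma xC^\T e,
\end{aligned}
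\end{equation}
where $e=x-x_m$, $\gamma>0$, and $\theta$ is locally Lipschitz. We call $(A,B,Q,\gamma)$ the \emph{design}. With $\phi=\hth-\theta$ and $z=[e^\T,\phi^\T]^\T$, the error equations are
\begin{equation}\label{err}
\dot e=Ae+Bx^\T\phi,\qquad \dot\phi=-\gamma xC^\T e-\dot\theta .
\end{equation}

\begin{defn}[Persistent Excitation]
A signal $w$ is \emph{persistently exciting} (PE) if there are $T,\alpha>0$ with $\int_t^{t+T}ww^\T d\tau\succeq\alpha I$ for all $t$. A reference $(r,x_m)$ on $[0,\infty)$ is \emph{exciting} if $r$ is bounded and piecewise continuous and $x_m$ is PE.
\end{defn}

These are the hypotheses under which uniform asymptotic stability in the large is proved in \cite{jalg} for constant $\theta$.

\begin{defn}[Rate Margin]
Fix a design, a reference and $M>0$. The \emph{rate margin} $\mu(\rho)$ is the supremum of the $\epsilon\ge0$ with the following property: whenever $t_0\ge0$ and $\norm\theta\le M$, $\norm{\dot\theta}\le\epsilon$ on $[t_0,\infty)$, every solution with $\norm{z(t_0)}\le\rho$ is bounded. For $n\ge2$ the \emph{critical exponent} is
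\[
\kappa=\tfrac12\ \text{ if } n=2,\qquad \kappa=1\ \text{ if } n\ge3 .
\]
\end{defn}

Multiplying $x,x_m,r$ by $\sqrt\gamma$ reduces the gain to $\gamma=1$, and this is assumed in all proofs. The function $V=e^\T Pe+\phi^\T\phi$ then satisfies
\begin{equation}\label{V}
\dot V=-e^\T Qe-2\phi^\T\dot\theta .
\end{equation}
We write $e_c=C^\T e$, and $Q_{\min}$ is the least eigenvalue of $Q$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on the design, on $M$, and on the reference when one is given.

An exciting reference can exist only if $(A,B)$ is controllable, since the uncontrollable part of $x_m$ decays. Let $p$ be the characteristic polynomial of $A$ and $\partial=d/dt$. By controllability there is an invertible $S$, with last column $B$, such that the solutions of $\dot x=Ax+B\nu$ are exactly
\begin{equation}\label{comp}
x=S[y,\dot y,\dots,y^{(n-1)}]^\T,\qquad \nu=p(\partial)y .
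\end{equation}
One classical result is used without proof.

\begin{thm}[\cite{mn77,and77}]\label{classical}
Let $(A,B)$ be controllable, and let $w$ be a PE signal of any dimension with $w$ and $\dot w$ bounded. Then the linear system $\dot e=Ae+Bw^\T\xi$, $\dot\xi=-wC^\T e$ is exponentially stable, uniformly in the initial time.
\end{thm}

\section{Boundedness of Adaptive Systems with Time-Varying Parameters}

Throughout this section the reference is exciting and $\norm\theta\le M$.

\subsection{The Energy Needed for Growth}

Comparing $\hth$ with a constant vector instead of $\theta(t)$ is a known device \cite{an89,ca21}. Let $k=1+M^2/Q_{\min}$ and $W=e^\T Pe+\norm{\hth+kC}^2$. Then
\begin{equation}\label{W}
\dot W=-e^\T Qe+2(\theta+kC)^\T\dot{\hth}.
\end{equation}
The last term equals $-2ke_c^2-2e_c\theta^\T e-2e_c(\theta+kC)^\T x_m$, so Young's inequality gives
\begin{equation}\label{W2}
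\dot W\le-\tfrac12Q_{\min}\norm e^2+K .
\end{equation}
Hence all solutions exist for all future time and satisfy $\norm{z(t)}=O(\sqrt t)$.

The next lemma, whose idea goes back to \cite{na86}, says that an exciting reference forces dissipation. It does not require the regressor $x$ to be exciting.

\begin{lem}\label{diss}
There are $T_1,d>0$ with the following property. Let $J$ be an interval of length $T_1$, let $E=\int_J\norm e^2$, and let $\Delta$ be the diameter of $\theta(J)$. If $E\le d$, then $\min_J\norm z\le K(\sqrt E+\Delta)$.
\end{lem}

\begin{proof}
Let $T,\alpha$ be the excitation constants of $x_m$, put $T_1=T+2$, and assume $E\le1$. Choose $\tau\in J$ with $\norm{e(\tau)}^2\le E$, and a unit vector $a$ with $\phi(\tau)=\norm{\phi(\tau)}a$. Let $\beta$ be piecewise linear, equal to $0$ at the ends of $J$ and to $1$ on the central interval of length $T$. The function $f=\beta a^\T x_m$ and its derivative are bounded. Since $\norm B^2x^\T\phi=B^\T(\dot e-Ae)$, integration by parts gives
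\[
\Bigl|\int_Jfx^\T\phi\Bigr|\le K\sqrt E .
\]
On $J$ we have $\norm{\phi-\phi(\tau)}\le K\sqrt E+\Delta$, and $\int_J\norm x\le K$. Writing $x^\T\phi=x_m^\T\phi(\tau)+e^\T\phi(\tau)+x^\T(\phi-\phi(\tau))$ yields
\[
\int_Jfx^\T\phi\ge(\alpha-K\sqrt E)\norm{\phi(\tau)}-K(\sqrt E+\Delta).
\]
It remains to choose $d\le1$ with $K\sqrt d\le\alpha/2$.
\end{proof}

\begin{lem}\label{cross}
Let $R$ be sufficiently large. Suppose that $W(t_0)\le R^2$ and that $W$ later reaches $4R^2$. Then there is a compact interval $I\subset[t_0,\infty)$ such that $cR\le\norm x+\norm{\hth}\le KR$ on $I$, $\norm x\le K$ at both ends of $I$, and
\begin{equation}\label{work}
\int_I\theta^\T\dot{\hth}\ \ge\ cN,\qquad N\triangleq R^2+\int_I(1+\norm x^2).
\end{equation}
\end{lem}

\begin{proof}
Let $I$ end at the first time when $W=4R^2$, and begin at the last earlier time when $W=R^2$. The function $W$ cannot be strictly decreasing near either end, so \eqref{W2} bounds $e$, and hence $x$, there.

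On $I$ we have $\norm z\ge cR$. Since $\Delta\le2M$, Lemma \ref{diss} shows that $\int_J\norm e^2>d$ for every $J\subset I$ of length $T_1$. Thus $\abs I\le T_1(1+d^{-1}\int_I\norm e^2)$, and so $\int_I(1+\norm x^2)\le K+K\int_Ie^\T Qe$. Integrating \eqref{W} gives
\[
2\int_I\theta^\T\dot{\hth}=3R^2+\int_Ie^\T Qe+O(R),
\]
which proves \eqref{work}.
\end{proof}

We call $I$ a \emph{crossing interval}, and the left side of \eqref{work} the \emph{work}. Boundedness follows whenever the work can be shown to be small compared with $N$.

\subsection{Admissible Rates of Variation}

First-order plants were considered in \cite{an89}. They are included below to complete the classification.

\begin{thm}\label{pos}
For every design, every exciting reference and every $M>0$, the following hold.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item If $n=1$, all solutions are bounded whenever $\norm\theta\le M$.
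\item If $n\ge2$, then $\mu(\rho)\ge c\rho^{-\kappa}$ for all $\rho\ge1$.
\item Let $\norm\theta\le M$. If $n=1$ and $\dot\theta\to0$, or if $n\ge2$ and $\dot\theta=o(t^{-\kappa/2})$, then $z(t)\to0$ for every solution.
\end{enumerate}
\end{thm}

For (i) and (ii) it suffices to exclude crossing intervals for large $R$, assuming in (ii) that $\norm{\dot\theta}\le\epsilon\le cR^{-\kappa}$. One then takes $R=K\rho$. The integrals in these two proofs are over $I$, and we use $\norm{\dot{\hth}}\le K(1+\norm x^2)$ repeatedly.

\begin{proof}[Proof of {\normalfont(i)}]
The plant equation is $\dot x=B\hth x+O(1+\abs x)$. Therefore
\[
\tfrac{d}{dt}(\hth\abs x)=B\hth^2\abs x+O\bigl(R(1+x^2)\bigr),
\]
and $\int\hth^2\abs x\le KRN$. Also $\int\abs x^3\le KRN$. Since $R^2\le K(\hth^2+x^2)$ on $I$, it follows that $\int\abs x\le KN/R$. Integrating $\dot{\hth}=-Cx^2+Cxx_m$ now gives $\int x^2\le KN/R$. The work is thus at most $KN/R$, which contradicts \eqref{work} for large $R$.
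\end{proof}

\begin{proof}[Proof of {\normalfont(ii)}]
Integration by parts bounds the work by $KR+KR\epsilon\abs I\le K(R^{-1}+R\epsilon)N$. This settles the case $n\ge3$.

Let $n=2$. In the coordinates \eqref{comp} put
\[
[a_0,a_1]^\T=-S^\T\hth,\quad [b_0,b_1]^\T=-S^{-1}\hth,\quad [C_0,C_1]=C^\T S,\quad w=C^\T x_m .
\]
Then $w$ and $\dot w$ are bounded, and
\begin{gather}
\ddot y+a_1\dot y+a_0y=O(1+\norm x),\label{pl}\\
\dot b_1=\dot ye_c,\qquad \dot a_0=(g_0y+g_1\dot y)e_c,\qquad e_c=C_0y+C_1\dot y-w,\label{ad}
\end{gather}
where $[g_0,g_1]$ is the first row of $S^\T S$. As $g_0>0$, the pair $(a_0,b_1)$ is a system of linear coordinates for $\hth$. Moreover $C_1=B^\T PB>0$, and the Lyapunov equation gives $2p(0)C_0=(S^\T QS)_{11}>0$.

If the claim fails, there is a sequence of crossing intervals with $R\to\infty$ and $\epsilon\sqrt R\to0$. Choose levels $\ell$ with
\[
\ell/\sqrt R\to\infty,\qquad \ell/R\to0,\qquad \ell\epsilon\to0,
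\]
and call a quantity \emph{negligible} if it is $o(N)$ along the sequence. Let $\chi$ be the saturation function onto $[-1,1]$. Let $\beta:\RR\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

\emph{Step 1: $\int_{\abs{a_0}\ge\ell}\abs y$ is negligible.} Let $h(y)=y/(1+y^2)^2$, and let $H$ be a bounded primitive of $h$. By \eqref{pl},
\[
a_0yh(y)=-\tfrac d{dt}\bigl(\dot yh(y)+a_1H(y)\bigr)+O(1+\norm x^2),
\]
and the differentiated expression is $O(R)$. Multiply by $\chi(a_0/\ell)$ and integrate by parts. The left side becomes nonnegative, and
\[
\ell\int_{\abs{a_0}\ge\ell}yh(y)\le K(1+R/\ell)N .
\]
The integral is negligible because $R/\ell^2\to0$. The claim follows, since for every $\eta>0$ there is a $K_\eta$ with $\abs y\le\eta(1+y^2)+K_\eta yh(y)$.

\emph{Step 2: $\int_{\abs{a_0}\le2\ell}\abs{\dot y}$ is negligible.} Multiply \eqref{pl} by $\beta(a_0/2\ell)\,a_1\operatorname{sgn}\dot y$, and integrate the term containing $\ddot y\operatorname{sgn}\dot y=\frac d{dt}\abs{\dot y}$ by parts. This gives
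\[
\int_{\abs{a_0}\le2\ell}a_1^2\abs{\dot y}\le K(R\ell+R^2/\ell)N=o(R^2N).
\]
On this set $R^2\le K(a_1^2+\norm x^2)$, while $\int\norm x^2\abs{\dot y}\le KRN$. Division by $R^2$ proves the claim.

\emph{Step 3: $\int\dot y^2$ is negligible.} Since $y$ is bounded at the ends of $I$, integrating the equation for $b_1$ gives $C_1\int\dot y^2=O(R)+\int w\dot y$. Write $\beta_0=\beta(a_0/\ell)$. By Step 2, $\int\beta_0w\dot y$ is negligible. In $\int(1-\beta_0)w\dot y$ replace $y$ by $\sqrt\ell\,\chi(y/\sqrt\ell)$, which changes the integral by at most $KN/\sqrt\ell$. Integration by parts bounds the new integral by
\[
K+K\int_{\abs{a_0}\ge\ell}\abs y+KN/\sqrt\ell,
\]
which is negligible by Step 1.

\emph{Step 4: the work is negligible.} Split $a_0=a'+a''$ with $a'=\ell\chi(a_0/\ell)$. Almost everywhere, $\dot a''$ vanishes where $\abs{a_0}\le\ell$. Elsewhere \eqref{ad} gives
\[
\dot a''=g_0C_0y^2+O\bigl(\abs y+\abs{\dot y}(1+\norm x)\bigr).
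\]
By Steps 1 and 3 and the Cauchy--Schwarz inequality, the remainder has a negligible integral in absolute value. The first term is nonnegative and $\int\dot a''=O(R)$, so $\int\abs{\dot a''}$ is negligible. By Step 3, so is $\int\abs{\dot b_1}$. Thus $a''$ and $b_1$ contribute negligibly to the work. After an integration by parts, the contribution of $a'$ is $O(\ell+\ell\epsilon\abs I)$, which is negligible too. This contradicts \eqref{work}.
\end{proof}

\begin{proof}[Proof of {\normalfont(iii)}]
Every solution is bounded. For $n=1$ this is (i). For $n\ge2$, recall that $\norm{z(t)}=O(\sqrt t)$ and apply (ii) at a large initial time. Hence $\dot V\le-Q_{\min}\norm e^2+o(1)$ by \eqref{V}.

Fix $\eta>0$ and let $t$ be large. If $V(t+T_1)\ge\eta$, then $V\ge\eta/2$ on $J=[t,t+T_1]$. Since $\Delta\to0$, Lemma \ref{diss} gives $\int_J\norm e^2\ge d_\eta$ for some $d_\eta>0$ independent of $t$. Therefore
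\[
V(t+T_1)\le\max\{\eta,\ V(t)-Q_{\min}d_\eta/2\}
\]
for all large $t$, and $\limsup V\le\eta$.
\end{proof}

\begin{rem}\label{small}
The work is at most $KN\sup\norm\theta$. Applying Lemma \ref{cross} with $M=1$ therefore shows that, for a fixed exciting reference, a sufficiently small $\theta$ is tolerated at any rate. This is the analogue of the disturbance theorem of \cite{na86}. It also explains why the reference in the next section has to depend on $M$.
\end{rem}

\section{Lack of Robustness in the Large for Adaptive Systems}

We now show that Theorem \ref{pos} cannot be improved, whatever the design.

\begin{thm}\label{neg}
Let $n\ge2$, let $(A,B,Q,\gamma)$ be any design with $(A,B)$ controllable, and let $M>0$. There are a smooth exciting reference and a smooth parameter with
\[
\norm{\theta(t)}\le M,\qquad \norm{\dot\theta(t)}\le K(1+t)^{-\kappa/2},
\]
for which the following hold.
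\begin{enumerate}[label={\normalfont(\roman*)}]
\item The solution with $z(0)=0$ satisfies $c\sqrt t\le\norm{\hth(t)}\le K\sqrt t$ for all large $t$.
\item For this reference, $\mu(\rho)\le K\rho^{-\kappa}$ for all large $\rho$.
\item For all $\eta,R>0$ there is a solution with $\norm{z(0)}\le\eta$ and $\sup_t\norm{e(t)}>R$.
\end{enumerate}
\end{thm}

By \eqref{W2}, the growth in (i) is the fastest that a bounded parameter can cause.

The proof chooses the plant state first and the reference last. Given $\theta$ and a smooth $y$, define $x$ by \eqref{comp}. Then \eqref{err} is a \emph{linear} system. For any of its solutions put
\begin{equation}\label{real}
r=p(\partial)y-\phi^\T x,\qquad x_m=x-e,\qquad \hth=\theta+\phi .
\end{equation}
Substitution shows that these signals solve \eqref{sys}. We need $x$ to be poorly exciting, so that $\phi$ can grow, while $x_m$ is PE and $r$ is bounded.

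\subsection{A Regressor with a Moving Unexcited Direction}

\begin{lem}\label{carrier}
On $[1,\infty)$ there are a smooth unit vector $v(t)$ and a function $y_c$, bounded together with each of its derivatives, whose state $x_c$ in \eqref{comp} satisfies the following.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item $v^\T B\ge c$, $\norm{\dot v}\le Kt^{-1/2}$ and $\norm{\ddot v}\le Kt^{-(1+\kappa)/2}$.
\item $v^\T x_c$ and its derivative are $O(t^{-1/2})$.
\item For some $c_*>0$ and all $t_2\ge t_1\ge1$, $\int_{t_1}^{t_2}\norm{\dot v}^2\ge c_*\log(t_2/t_1)-Kt_1^{-1/2}$.
\item For all large $t$ and all $a\perp v(t)$, $\int_t^{t+1}(a^\T x_c)^2\ge c\norm a^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Identify a monic polynomial $\Pi$ of degree $n-1$ with its coefficient vector, and put $v=S^{-\T}\Pi/\norm{S^{-\T}\Pi}$. Then $v^\T B=1/\norm{S^{-\T}\Pi}$, and for $x$ as in \eqref{comp},
\begin{equation}\label{vx}
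v^\T x=(v^\T B)\,\Pi(\partial)y .
\end{equation}
When $\Pi$ depends on time, its coefficients stand to the left of $\partial$. The map $\Pi\mapsto v$ is a smooth immersion, so $\norm{\dot v}$ and $\norm{\dot\Pi}$ are comparable while $\Pi$ stays bounded.

For $n=2$ take $y_c=\exp(\sin t^{3/4})$ and $\Pi(s)=s-\dot y_c/y_c$. Then $v^\T x_c=0$, which gives (b). The identity
\[
\tfrac d{dt}(\dot y_c/y_c)=-\tfrac9{16}t^{-1/2}\sin t^{3/4}-\tfrac3{16}t^{-5/4}\cos t^{3/4}
\]
gives (a) and (c). Finally $x_c\perp v$, $\norm{x_c}\ge c$ and $\dot x_c\to0$, which gives (d).

For $n\ge3$ fix a real monic polynomial $\Pi_0$ of degree $n-3$ with simple roots on the segment between $-i$ and $i$. Take
\[
\omega(t)=3+\cos\sqrt t,\quad y_c=\cos\Bigl(\int_1^t\omega\Bigr)+\sum_{\Pi_0(\lambda)=0}\exp(\lambda t),\quad \Pi(s)=(s^2+\omega^2)\Pi_0(s).
\]
Since $\dot\omega=-\sin\sqrt t/(2\sqrt t)$ and $\ddot\omega=O(1/t)$, (a) and (c) hold. Every surviving term of $\Pi(\partial)y_c$ contains a derivative of $\omega$, which gives (b).

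On $[t,t+1]$ the signal $x_c$ differs by $o(1)$ from the signal obtained by freezing $\omega$ at time $t$. Suppose $a\ne0$ were orthogonal to the frozen signal throughout this interval. Then the polynomial $S^\T a$ would vanish at the $n-1$ distinct roots of $\Pi$, and $a$ would be parallel to $v$. Compactness in $\omega$, the phases and $a/\norm a$ gives (d).
\end{proof}

The parameter is chosen to move in step with $v$:
\[
\theta_1(t)\triangleq\sqrt t\,\dot v(t).
\]
It is bounded, and $\norm{\dot\theta_1}\le Kt^{-\kappa/2}$. Differentiating $v^\T\theta_1=0$ gives
\begin{equation}\label{pump}
-v^\T\dot\theta_1=\sqrt t\,\norm{\dot v}^2\ge0 .
\end{equation}
Thus the bounded signal $\theta_1$ always pushes $\phi$ the same way along the unexcited direction.

\begin{lem}\label{drift}
For every $K_0$ there is a $t_0$ with the following property. Let $x$ be continuous with $\norm{x-x_c}\le K_0t^{-1/2}$. Solve \eqref{err} with $\theta=\theta_1$ and $z(t_0)=0$, and write $\phi=\sigma v+\psi$ with $\psi\perp v$. Then
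\[
\norm e+\norm\psi+\norm{\dot\psi}\le K,\qquad \abs\sigma\le K\sqrt t,\qquad \abs{\dot\sigma}\le Kt^{-1/2},
\]
and $\sigma\ge c\sqrt t$ for all large $t$. The constants depend on $x$ only through $K_0$.
\end{lem}

\begin{proof}
Let $U(t)\in\RR^{n\times(n-1)}$ solve $\dot U=-v\dot v^\T U$, starting from an orthonormal basis of $v(1)^\perp$. Its columns remain an orthonormal basis of $v^\perp$. With $\psi=U\xi$, equations \eqref{err} and \eqref{pump} give
\begin{align}
\dot e&=Ae+B(U^\T x)^\T\xi+B\sigma v^\T x,\notag\\
\dot\xi&=-U^\T x\,C^\T e-\sigma U^\T\dot v-U^\T\dot\theta_1,\notag\\
\dot\sigma&=\sqrt t\,\norm{\dot v}^2+\dot v^\T U\xi-v^\T x\,C^\T e.\label{sig}
\end{align}
The signal $U^\T x_c$ and its derivative are bounded. It is PE by Lemma \ref{carrier}(d), because $\dot U\to0$. Theorem \ref{classical} therefore applies to it. By Gronwall's inequality, exponential stability persists on $[t_0,\infty)$ when $U^\T x_c$ is replaced by $U^\T x$, provided $t_0$ is large.

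Put $Z=(e,\xi)$ and $s=\sigma/\sqrt t$. Since $v^\T x$ and $\dot v$ are $O(t^{-1/2})$, variation of constants gives
\begin{equation}\label{Z}
\norm{Z(t)}\le K\int_{t_0}^t\exp(-c(t-\tau))\bigl(\abs{s(\tau)}+\tau^{-1/4}\bigr)\,d\tau .
\end{equation}
Here and below the constants are independent of $t_0$.

Let $\bar s(t)=\max_{[t_0,t]}\abs s$. By \eqref{V}, \eqref{pump} and \eqref{Z},
\[
\dot V\le2\sigma\sqrt t\,\norm{\dot v}^2-2\psi^\T\dot\theta_1\le K(1+\bar s).
\]
Hence $\sigma^2\le V\le K(1+\bar s)t$, so that $\bar s^2\le K(1+\bar s)$ and $\bar s$ is bounded. All the upper bounds now follow from \eqref{Z} and the differential equations. In particular $\abs{\dot s}\le K/t$.

For the lower bound, insert $\abs{s(\tau)}\le\abs{s(t)}+K(t-\tau)/t_0$ in \eqref{Z}. This gives $\norm{Z}\le K(\abs s+t_0^{-1/4})$, and then \eqref{sig} gives
\[
\dot s\ge\norm{\dot v}^2-K\bigl(\abs s+t_0^{-1/4}\bigr)/t .
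\]
Choose $s_0>0$ with $Ks_0\le c_*/4$, and then take $t_0$ large. By Lemma \ref{carrier}(c), on every interval $[t_1,t_2]\subset[t_0,\infty)$ where $\abs s\le s_0$,
\[
s(t_2)-s(t_1)\ge\tfrac12c_*\log(t_2/t_1)-\tfrac14s_0 .
\]
Starting from zero, $s$ must therefore reach $s_0$, and afterwards it cannot descend to $s_0/2$.
\end{proof}

\subsection{An Exciting Reference that Produces Drift}

A vanishing ripple is now added to the plant state. Once multiplied by the large parameter error in \eqref{real}, it supplies $r$ with spectral lines of fixed strength.

\begin{proof}[Proof of Theorem \ref{neg}{\normalfont(i)}]
For $\Omega\ge1$ let
\[
y=y_c+y_p,\qquad y_p=t^{-1/2}\sum_{j=1}^n(j\Omega)^{1-n}\cos j\Omega t,
\]
and let $x=x_c+x_p$ be the corresponding state. Then $\norm{x_p}\le K_0t^{-1/2}$ with $K_0$ independent of $\Omega$. Lemma \ref{drift} therefore provides $e$, $\sigma$ and $\psi$ with bounds independent of $\Omega$.

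Fix $m>0$ with $m\sup\norm{\theta_1}\le M$, and take $\theta=m\theta_1$. By linearity, $m$ times the solution in Lemma \ref{drift} solves \eqref{err}. Through \eqref{real} it defines a solution of \eqref{sys} with $z(t_0)=0$, with $x_m$ bounded, and with $\norm{\hth}$ of exact order $\sqrt t$. It remains to show that the reference is exciting.

We have $r=r_0-m\sigma v^\T x_p+o(1)$ as $t\to\infty$, where
\[
r_0=p(\partial)y_c-m\sigma v^\T x_c-m\psi^\T x_c .
\]
By Lemmas \ref{carrier} and \ref{drift}, $\abs{r_0}+\abs{\dot r_0}\le K$ independently of $\Omega$. By \eqref{vx},
\[
\sigma v^\T x_p=g(t)\sum_{j=1}^n\cos\bigl(j\Omega t+\tfrac{(n-1)\pi}2\bigr)+O(1/\Omega),\qquad g=\frac{\sigma\,v^\T B}{\sqrt t}.
\]
Here $\abs g+\abs{\dot g}\le K$, and $g\ge c$ for large $t$, again independently of $\Omega$. In particular $r$ is bounded.

For $T\ge1$ and $1\le j\le n$ put $\hat r_j=\frac1T\int_t^{t+T}r(\tau)\exp(-ij\Omega\tau)\,d\tau$. Integration by parts shows that $r_0$ and the nonresonant exponentials contribute $O(1/\Omega)$. Thus
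\[
\abs{\hat r_j}\ge mc/2-K/\Omega-o(1),
\]
uniformly in $T\ge1$. Fix $\Omega$ so large that the right side is bounded away from zero for large $t$.

The rest is the spectral-line argument of \cite{bs83}. Since $x_m$ is bounded, the reference model gives
\[
\frac1T\int_t^{t+T}x_m(\tau)\exp(-ij\Omega\tau)\,d\tau=(ij\Omega I-A)^{-1}B\,\hat r_j+O(1/T).
\]
The $n$ vectors $(ij\Omega I-A)^{-1}B$ are linearly independent, because $(sI-A)^{-1}B=S[1,s,\dots,s^{n-1}]^\T/p(s)$. For a sufficiently large $T$ it follows that $\frac1T\int_t^{t+T}\abs{a^\T x_m}\ge c$ for all unit vectors $a$ and all large $t$. By the Cauchy--Schwarz inequality $x_m$ is PE from some time on, and hence on $[t_0,\infty)$ after enlarging $T$. Finally, shift the time origin to $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}{\normalfont(ii)}]
The solution in (i) satisfies $\norm{z(t)}\le K_1\sqrt t$ for large $t$. Take $(\rho/K_1)^2$ as the initial time. The initial error is then at most $\rho$, the parameter satisfies $\norm{\dot\theta}\le K\rho^{-\kappa}$ thereafter, and the solution is unbounded.
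\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}{\normalfont(iii)}]
Keep $r$, $x_m$ and $\theta$ fixed. At a time $t_1$, add $\delta B$ with $\delta\ne0$ to the plant state of the solution in (i). Let $\tilde x$ and $\tilde\phi$ be the resulting changes in $x$ and $\phi$. Suppose that the new tracking error stays bounded by $R$ on $[t_1,\infty)$. Then
\[
\dot{\tilde x}=m\sigma Bv^\T\tilde x+O(\norm{\tilde x}+\norm{\tilde\phi}),\qquad \dot{\tilde\phi}=O(\norm{\tilde x}),
\]
with constants that depend on $R$ but not on $t_1$ or $\delta$. In the coordinates $a=v^\T\tilde x$ and $b=(\tilde x-aB/(v^\T B),\,\tilde\phi)$ these equations give
\[
\dot a=m\sigma(v^\T B)a+O(\abs a+\norm b),\qquad \dot b=O(\abs a+\norm b).
\]
Since $\sigma v^\T B\to+\infty$, we can fix $t_1$ so large that $\frac d{dt}(a^2-\norm b^2)\ge a^2$ whenever $t\ge t_1$ and $\norm b\le\abs a$. At time $t_1$ we have $b=0$ and $a\ne0$. Hence $a^2-\norm b^2$ stays positive and grows exponentially, which contradicts the boundedness of $\tilde x$.

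The tracking error therefore exceeds $R$ for every $\delta\ne0$. If $\delta$ is small, continuous dependence shows that the new solution extends backward to time $0$ with $\norm{z(0)}\le\eta$.
\end{proof}

\begin{rem}
A closed-loop reference model $\dot x_m=Ax_m+Br-Le$, of the kind also studied in \cite{jalg}, does not prevent the drift. Let $A+L$ be Hurwitz, and let $P$ solve its Lyapunov equation. Then $A+L$ replaces $A$ in \eqref{err}, while \eqref{real} and Lemma \ref{drift} remain valid. The proof of (i) gives a diverging estimate under a bounded command for which the open-loop reference state is PE.
\end{rem}

\section{Examples with Periodic References}

The reference in Section 4 was tailored to the trajectory. We now fix a periodic reference in advance.

Let $n=2$ and $x=[y,\dot y]^\T$. Let $A$ be the companion matrix of $s^2+p_1s+p_0$, and let $B=[0,1]^\T$ and $C=[C_0,C_1]^\T$. Let $r$ be $C^1$, periodic and nonconstant, and let $x_m$ be the periodic response. This reference is exciting, since a nonconstant periodic function satisfies no first-order homogeneous equation with constant real coefficients. Denoting means by $\langle\cdot\rangle$, put
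\[
\bar y=\langle r\rangle/p_0,\qquad \tilde x_m=x_m-[\bar y,0]^\T,\qquad D=\tfrac12\langle\tilde x_m^\T Q\tilde x_m\rangle .
\]

\begin{thm}\label{per}
Suppose that
\begin{equation}\label{thr}
\gamma C_0C_1\bar y^4>3\sqrt3\,D .
\end{equation}
Then there are $M,K,c>0$ such that, for every large $\rho$, there exist a parameter $\theta=[\vartheta,0]^\T$ and a solution with $\norm{z(0)}\le\rho$ satisfying
\[
\abs\vartheta\le M,\qquad \abs{\dot\vartheta}\le K(\rho^2+t)^{-1/4},\qquad \norm{\hth(t)}\ge c\sqrt{\rho^2+t}.
\]
For this $M$ the rate margin is of exact order $\rho^{-1/2}$.
\end{thm}

For example, take $p_0=p_1=\gamma=1$, $Q=I$ and $r=2+\sin t$. Then $C=[\frac12,1]^\T$, $\bar y=2$ and $D=\frac12$, so \eqref{thr} holds. In general the left side of \eqref{thr} is quartic in the amplitude of $r$ and the right side is quadratic. Any such reference with nonzero mean therefore satisfies \eqref{thr} once it is amplified enough, even though amplification raises its degree of excitation.

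\begin{proof}
By scaling and a change of sign, assume $\gamma=1$ and $\bar y>0$. Let $G$ be the zero-mean primitive of $C^\T\tilde x_m$. Averaging the derivative of $\tilde x_m^\T P\tilde x_m$ shows that $\langle r\dot G\rangle=D$. With $[a_0,a_1]^\T=-\hth$ and $\lambda=p_1+a_1$, the system is
\begin{equation}\label{p1}
\begin{gathered}
\ddot y+\lambda\dot y+(p_0+\vartheta+a_0)y=r,\qquad \dot a_0=ye_c,\qquad \dot\lambda=\dot ye_c,\\
e_c=C_0(y-\bar y)+C_1\dot y-\dot G .
\end{gathered}
\end{equation}
For large $\lambda$ put $\delta=\lambda^{-1/2}$ and $\zeta=\delta(a_0+yG)$. Introduce polar coordinates by
\[
y=\bar y(1+q\cos\varphi),\qquad \zeta=\sqrt{C_0}\,\bar y\,q\sin\varphi .
\]
Let
\[
F(q)=\tfrac12C_0C_1\bar y^4q^2\sqrt{1-q^2}-D,\qquad q_*=\sqrt{2/3}.
\]
Condition \eqref{thr} says that $F(q_*)>0$. Choose $h>0$ such that $0<q<1$ and $F(q)>0$ for $\abs{q-q_*}\le2h$.

We close the equations by setting $\vartheta=k(q-q_*)\cos\varphi$. Once a solution has been found, $\vartheta$ evaluated along it is the required function of time. We work in the unbounded region
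\[
\mathsf M=\{\,\abs{q-q_*}\le2h,\ \ \abs{\ddot y}\le\delta,\ \ \lambda\ge\lambda_0\,\},
\]
where $k$ is chosen first and $\lambda_0$ is then taken large. Constants in $O(\cdot)$ are independent of $k$, while those in $O_k(\cdot)$ may depend on it. The solution starts at $\varphi=0$, $q=q_*$ and $\lambda=\rho/2$, with $\dot y(0)$ chosen so that $\ddot y(0)=0$. Then $\norm{z(0)}\le\rho$ for large $\rho$.

\emph{Step 1: the motion in $\mathsf M$.} Solving the plant equation for $\dot y$ gives
\begin{equation}\label{p2}
\dot y=-\delta\zeta y+\delta^2\bigl(r-(p_0+\vartheta)y+y^2G\bigr)+O(\delta^3).
\end{equation}
Hence $\dot y$ and $\dot\lambda$ are $O(\delta)$, $\dot\delta=O(\delta^4)$, and $\dot\zeta=\delta C_0y(y-\bar y)+O(\delta^2)$. In polar coordinates,
\begin{equation}\label{p3}
\dot\varphi=\delta\sqrt{C_0}\,y+O_k(\delta^2),\qquad
\dot q=-\delta^2k(q-q_*)\frac y{\bar y}\cos^2\varphi+O(\delta^2).
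\end{equation}
In particular $\dot\vartheta=O_k(\delta)$. Differentiating the plant equation now gives $\frac d{dt}\ddot y=-\lambda\ddot y+O(1)$. The solution therefore cannot leave $\mathsf M$ through $\abs{\ddot y}=\delta$.

\emph{Step 2: the amplitude.} Consider one revolution, from a multiple of $2\pi$ in $\varphi$ to the next, that starts with $\abs{q-q_*}\le h$. During the revolution $\lambda$ varies by $O(1)$ and $q$ varies by $O_k(\delta)$. With $\delta$ and $q$ evaluated at its start, \eqref{p3} gives its duration and the net change in $q$ as
\[
\tau=\frac{2\pi\,(1+O_k(\delta))}{\delta\sqrt{C_0}\,\bar y\sqrt{1-q^2}},\qquad
\Delta q=-\frac{\pi\delta}{\sqrt{C_0}\,\bar y}\bigl(k(q-q_*)+O(1)\bigr).
\]
Choose $k$ so that $kh/2$ exceeds the bound on the last $O(1)$ term. Then $\Delta q$ points toward $q_*$ whenever $\abs{q-q_*}\ge h/2$, and $\abs{\Delta q}<h/2$ for large $\lambda_0$. The next revolution therefore also starts with $\abs{q-q_*}\le h$.

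\emph{Step 3: the growth.} Put $\Lambda=\lambda-\frac12C_0(y-\bar y)^2$. By \eqref{p1}, $\dot\Lambda=C_1\dot y^2-\dot y\dot G$. Over one revolution, \eqref{p2} and \eqref{p3} give
\[
\int\dot y^2\,dt=\frac{\delta}{\sqrt{C_0}}\int_0^{2\pi}\zeta^2y\,d\varphi+O_k(\delta^2)=\pi\delta\sqrt{C_0}\,\bar y^3q^2+O_k(\delta^2).
\]
To evaluate $\int\dot y\dot G$, insert \eqref{p2} and integrate its first term by parts. There is no boundary term, since $\zeta=0$ at both ends. Up to $O_k(\delta^2)$ the result is
\[
\int\delta^2\Bigl[\bigl(C_0y^2(y-\bar y)-\zeta^2y\bigr)G-(p_0+\vartheta)y\,\dot G+y^2\,G\dot G+r\dot G\Bigr]dt .
\]
The periodic functions $G$, $\dot G$, $G\dot G$ and $r\dot G-D$ have mean zero. Their coefficients in the bracket are bounded and have derivatives $O_k(\delta)$. A further integration by parts gives $\int\dot y\dot G=\delta^2\tau D+O_k(\delta^2)$. Combining the two integrals,
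\[
\Delta\Lambda=\frac\tau\lambda\bigl(F(q)+O_k(\delta)\bigr).
\]

Thus $\Lambda$ increases over every revolution, and $\Lambda^2$ increases by an amount between $c\tau$ and $K\tau$. Since $\lambda-\Lambda$ is bounded, induction shows that the solution never leaves $\mathsf M$ and that $\lambda^2$ is comparable to $\rho^2+t$. The bounds on $\vartheta$, $\dot\vartheta$ and $\hth$ follow. Theorem \ref{pos}(ii) supplies the matching lower bound on the margin.
\end{proof}

\section{Conclusions}

For the unmodified state-feedback adaptive system with an exciting reference and a bounded parameter, the worst-case tolerance to parameter variation has been determined for every plant order. It is unlimited for $n=1$. It decays with the initial error like $\rho^{-1/2}$ for $n=2$ and like $\rho^{-1}$ for $n\ge3$. For $n\ge2$, excitation of the reference model and slowness of the variation are therefore not enough for a global guarantee.

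Three questions are left open: whether \eqref{thr} is also necessary, which periodic references allow drift when $n\ge3$, and whether a single solution can have an unbounded tracking error under arbitrarily slow variation.

\end{document}
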